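# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE ADAPTIVE MIXING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zabinsky and Smith bounded the number of iterations that their Adaptive Mixing Algorithm needs on spherical quadratic programs, whose level sets are concentric balls not cut by any constraint. We derive their bound, with the same constants, from Pythagoras' theorem and Markov's inequality. For the same programs, the argument gives an explicit iteration bound linear in dimension, a dependence that they had inferred from simulation.

**Key Words:** Random search, Hit-and-Run, iteration complexity.

## 1 Introduction

Sequential random search approaches the problem

$$(P)\qquad \min_{x\in S} f(x),$$

with $S\subset\mathbf R^n$ compact and convex, by moving along random lines. The Adaptive Mixing Algorithm (AMA) of Zabinsky and Smith [5] moves to a uniformly chosen improving point on each line. Their main result, Theorem 3.1 of [5], bounds its iteration count on spherical quadratic programs in terms of the mean one-step contraction $\mu(n)$ on an associated conical program. Their proof combines a lemma on independent improvement ratios, two stochastic dominance arguments, and a variance estimate for Chebyshev's inequality.

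Three other lines of work are close to this one.

(a) Patel, Smith and Zabinsky [3] analyze pure adaptive search, which samples the whole improving level set. The complexity measure and the comparison with a cone in [5] go back to that paper.

(b) Zabinsky, Smith, McDonald, Romeijn and Kaufman [6] study the related Improving Hit-and-Run algorithm under a different measure. They bound its expected number of function evaluations by $O(n^{5/2})$ on positive definite quadratic programs.

(c) Stich, Müller and Gärtner [4] analyze minimization along random lines, a method going back to Mutseniyeks and Rastrigin [2]. They use the identity $E\langle x,D\rangle^2=\|x\|^2/n$, for a uniform unit vector $D$, to compute the expected decrease in one step. With exact line search on a spherical quadratic, their contraction factor is $1-1/n$. They also note that their method is invariant under increasing transformations of the objective.

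Our proof applies the two ideas in (c) to the AMA. Passing from expected decrease to a tail bound by Markov's inequality is also standard; see, for example, [1]. What we add is the exact one-step calculation for the AMA and a comparison with $\mu(n)$ that recovers the bound of [5]. We know of no earlier proof of that bound other than the original. Our proof uses no result from any of these papers.

## 2 Adaptive Mixing Algorithm

The algorithm of [5] starts from a point $X_0\in S$ and repeats two steps for $k=0,1,2,\ldots$.

**Step 1.** Draw $D_k$ uniformly from the unit sphere, independently of the past.

**Step 2.** Draw $X_{k+1}$ uniformly from
$$L_k=\{x\in S:\ x=X_k+\lambda D_k \text{ for some }\lambda\in\mathbf R,\ f(x)<f(X_k)\}.$$
If $L_k$ is empty, repeat Step 1.

As in [5], we count iterations of this exact algorithm, and not the function evaluations spent in carrying out Step 2.

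## 3 Complexity Analysis

### 3.1 Definitions and Notation

Let $y_*$ and $y^*$ be the minimum and maximum of $f$ on $S$. The *normalized improvement* is

$$Z_k=\frac{f(X_k)-y_*}{y^*-y_*},$$

and the convention of [5] is that $Z_0=1$. For $m>1$ and $0<\alpha<1$, the *iteration count* is

$$K_{\alpha,m}=\min\{k\ge1:\ P(Z_k\le 1/m)\ge1-\alpha\}.$$

A *spherical quadratic program* in [5] has Hessian $cI$ and is unconstrained, so that its level sets, up to the starting level $y^*$, are concentric balls. We need $c>0$ for $Z_k$ to be defined. Placing the minimizer at the origin, we therefore have

$$f(x)=y_*+\tfrac c2\|x\|^2,\qquad S=\{x:\|x\|\le r_0\},\qquad \|X_0\|=r_0>0 .$$

The associated *conical program* $(Q)$ minimizes over $S$ the function $g$ whose graph is the lower boundary of the convex hull of $(0,y_*)$ and $S\times\{y^*\}$. This hull consists of the points $(sx,\ y_*+s(y^*-y_*))$ with $x\in S$ and $0\le s\le1$, so

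$$g(x)=y_*+(y^*-y_*)\|x\|/r_0 .$$

Superscripts $P$ and $Q$ distinguish the two programs. The parameter in the theorem is

$$\mu(n)=E\left[Z^Q_{k+1}/Z^Q_k\right].$$

### 3.2 Theoretical Analysis

Both $f$ and $g$ are strictly increasing functions of $\|x\|$, so they give the same sets $L_k$. A single run of the AMA therefore serves for both programs. Writing $r_k=\|X_k\|$, we have

$$Z_k^P=(r_k/r_0)^2,\qquad Z_k^Q=r_k/r_0. \tag{1}$$

The geometry of one step gives the following lemma.

**Lemma 3.0** *For the AMA on a spherical quadratic program in $\mathbf R^n$, the mean $\mu(n)$ depends only on $n$, and*

$$E\left[Z_k^P\right]=\Big(1-\frac{2}{3n}\Big)^k\quad(k\ge0),\qquad\qquad 1-\frac1{2n}\le\mu(n)<1 .$$

**Proof:** See Appendix A. ∎

Markov's inequality then yields the theorem of Zabinsky and Smith.

**Theorem 3.1** *Let $(P)$ be a spherical quadratic program in any dimension $n\ge1$. For all $m>1$ and $0<\alpha<1$, the iteration count of the AMA on $(P)$ satisfies*

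$$K_{\alpha,m}\le\frac{2\ln\left(m(1+\alpha^{-1/2})\right)}{\ln(1/\mu(n))}.$$

**Proof:** See Appendix B. ∎

### 3.3 Parameter Bounds

In [5], the growth of $1/\ln(1/\mu(n))$ is estimated by fitting a line to simulation data. Lemma 3.0 settles its order.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1,*

$$2n-1\le\frac1{\ln(1/\mu(n))}\le3n\qquad\text{and}\qquad K_{\alpha,m}\le\left\lceil\frac{3n}2\ln\frac m\alpha\right\rceil .$$

**Proof:** The lemma gives $\ln(1/\mu(n))\le 1/\mu(n)-1\le 1/(2n-1)$. By (1) and Jensen's inequality, $\mu(n)^2\le E[Z_1^P]\le e^{-2/(3n)}$, so $\ln(1/\mu(n))\ge1/(3n)$. Finally, Markov's inequality gives $P(Z_k^P>1/m)\le m e^{-2k/(3n)}$, which is at most $\alpha$ once $k\ge(3n/2)\ln(m/\alpha)$. ∎

These statements concern the exact mean. For small $n$, the estimates in Table 1 of [5], which come from an approximate implementation, exceed the upper bound $\sqrt{1-2/(3n)}$ just obtained.

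## 4 Comparison With the Original Proof

Identity (1) replaces the dominance arguments of [5], and a single expectation replaces the independence lemma and the variance estimate. Three further points concern the scope of the result. None is needed for the proof.

*Rounding.* The last step of the proof in [5] uses the right side of Theorem 3.1 as an iteration index, although it need not be an integer. As written, that step gives the bound rounded up. Appendix B proves the unrounded statement.

This requires more than independent ratios with mean $\mu$. For example, take independent ratios equal to $0$ or $1$ with equal probability, and let $m=1.1$ and $\alpha=1/81$. The iteration count is then $7$, while the formula gives $\log_2 121<7$.

*The conical program.* The proof in [5] also bounds the iteration count of $(Q)$, and so does ours. By (1), $K^Q_{\alpha,m}=K^P_{\alpha,m^2}$. This replaces $m^{3/4}$ by $m^{3/2}$ in (5) below, and the last inequality there still holds.

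*Larger feasible regions.* Suppose $S$ merely contains the ball of radius $\|X_0\|$ about the minimizer, as in the experiment of [5] on a quadratic over a box. The run is unchanged, and $Z_k^P\le(r_k/r_0)^2$ because $y^*\ge f(X_0)$. Both bounds on $K_{\alpha,m}$ therefore persist, with $\mu(n)$ defined on the ball.

## 5 Summary

On a spherical quadratic program, one AMA step multiplies the expected optimality gap by exactly $1-2/(3n)$. The same step multiplies the expected distance to the minimizer by at least $1-1/(2n)$. These two facts imply the theorem of Zabinsky and Smith, and the first gives an explicit iteration bound linear in dimension for this class of programs.

## References

[1] B. Doerr and L.A. Goldberg, "Adaptive drift analysis," *Algorithmica 65* (2013) 224-250.

[2] V.A. Mutseniyeks and L. Rastrigin, "Extremal control of continuous multi-parameter systems by the method of random search," *Engineering Cybernetics 1* (1964) 82-90.

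[3] N.R. Patel, R.L. Smith, and Z.B. Zabinsky, "Pure adaptive search in Monte Carlo optimization," *Mathematical Programming 43* (1988) 317-328.

[4] S.U. Stich, C.L. Müller, and B. Gärtner, "Optimization of convex functions with Random Pursuit," *SIAM Journal on Optimization 23* (2013) 1284-1309; arXiv:1111.0194.

[5] Z.B. Zabinsky and R.L. Smith, "An adaptive random search algorithm with linear complexity in dimension," Technical Report 90-15 (The University of Michigan, Ann Arbor, 1990).

[6] Z.B. Zabinsky, R.L. Smith, J.F. McDonald, H.E. Romeijn, and D.E. Kaufman, "Improving Hit-and-Run for global optimization," *Journal of Global Optimization 3* (1993) 171-192.

## Appendix

### A Lemma 3.0

**Proof:** Condition on the run up to $X_k\ne0$, and put $a=\langle X_k,D_k\rangle$, which is nonzero almost surely. Write the points of the search line as $(X_k-aD_k)+sD_k$ with $s\in\mathbf R$. By Pythagoras' theorem, such a point has squared norm $r_k^2-a^2+s^2$. It therefore lies in $L_k$ exactly when $|s|<|a|$.

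Step 2 thus selects $|s|=V|a|$, where $V$ is uniform on $(0,1)$ and independent of $D_k$ and the past. With $C=a^2/r_k^2\in[0,1]$, we obtain

$$\left(\frac{r_{k+1}}{r_k}\right)^2=1-C+CV^2. \tag{2}$$

In particular, $0<r_{k+1}<r_k$ almost surely.

By rotational symmetry, whatever the past, $C$ is distributed as the square of one coordinate of a uniform unit vector. The $n$ squared coordinates sum to $1$, so $E[C]=1/n$. Since $E[V^2]=1/3$, the conditional mean of (2) is $1-2/(3n)$. By (1) and induction, $E[Z_k^P]=(1-2/(3n))^k$.

Equations (1) and (2) also show that $\mu(n)=E\sqrt{1-C+CV^2}$, which depends only on $n$ and is less than $1$. Concavity of the square root gives

$$\mu(n)=E\sqrt{(1-C)\cdot1+C\cdot V^2}\ \ge\ E\left[1-C+CV\right]=1-\frac1{2n}.\qquad∎$$

### B Theorem 3.1

**Proof:** Write $\rho=1-2/(3n)$, $\mu=\mu(n)$ and $K=K_{\alpha,m}$. Lemma 3.0 and Markov's inequality give $P(Z_k^P>1/m)\le m\rho^k$, so $K$ is finite. By the minimality of $K$, or because $Z_0^P=1$ when $K=1$,

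$$\alpha<P\left(Z^P_{K-1}>1/m\right)\le m\rho^{K-1}. \tag{3}$$

Lemma 3.0 and Bernoulli's inequality $(1-u)^{3/4}\le1-\tfrac34u$, for $0\le u\le1$, give

$$\mu\ge\tfrac12\qquad\text{and}\qquad\mu\ge1-\tfrac1{2n}\ge\rho^{3/4}. \tag{4}$$

Apply the first bound in (4) to one factor of $\mu^K$ and the second to the other $K-1$ factors. With $t=\alpha^{-1/2}$, inequality (3) then yields

$$\mu^{-K}\le2\rho^{-3(K-1)/4}<2\left(\frac m\alpha\right)^{3/4}=m^{3/4}\cdot2\sqrt t\cdot t\le m^2(1+t)^2, \tag{5}$$

where the last step uses $m>1$, $2\sqrt t\le1+t$ and $t\le1+t$. Taking logarithms and dividing by $\ln(1/\mu)>0$ gives

$$K\le\frac{2\ln\left(m(1+\alpha^{-1/2})\right)}{\ln(1/\mu)}.\qquad∎$$
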